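# Well-posed equilibrium problems beyond the triangle inequality: a Dini threshold in reflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Kassay and Pini proved that $T_{vi}$-well-posedness of an equilibrium problem implies $T_{opt}$-well-posedness under a triangle inequality and further boundedness and semicontinuity assumptions. We show that, in a complete metric space, an approximate triangle inequality and lower semicontinuity in the second variable are enough.

We then study bifunctions on closed convex sets that are convex and lower semicontinuous in the second variable, upper semicontinuous in the first, and satisfy $f(a,b)+f(b,a)\le\omega(\|a-b\|)\|a-b\|$. For a concave modulus $\omega$, the implication holds for all these bifunctions in all reflexive spaces if and only if $\int_0^1\omega(t)\,dt/t<\infty$. Under this Dini condition, it holds for all of them on a given closed convex subset of a Banach space if and only if that set is boundedly weakly compact.

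*MSC:* 49K40, 90C31, 47H05

*Keywords:* Equilibrium problem; Well-posedness; Approximate monotonicity; Dini condition

## 1. Introduction

Let $(D,d)$ be a nonempty metric space and let $f:D\times D\to\mathbb R$ satisfy $f(a,a)=0$ for all $a\in D$. The equilibrium problem (EP) asks for a point $\bar a\in D$ with $f(\bar a,b)\ge0$ for all $b\in D$. The choices $f(a,b)=h(b)-h(a)$ and $f(a,b)=\langle A(a),b-a\rangle$ give minimization problems and variational inequalities. Saddle point and Nash problems can be written in the same form [1].

Well-posedness means that approximate solutions lie near the exact one. Optimization and variational inequalities use different tolerances to express this (see [2]), and Bianchi, Kassay and Pini [3] carried both over to EP. Put
$$g(a)=\inf_{b\in D}f(a,b),\qquad E(\eta)=\{a\in D:\ f(a,b)\ge-\eta\,d(a,b)\ \ \forall b\in D\}.$$

**Definition 1** (See [3]). EP is *$T_{opt}$-well-posed* if it has a unique solution $\bar a$, and $g(a_n)\to0$ implies $a_n\to\bar a$.

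**Definition 2** (See [3]). EP is *$T_{vi}$-well-posed* if it has a solution, and $\operatorname{diam}E(\eta)\to0$ as $\eta\downarrow0$.

In general neither property implies the other. The link obtained in [3, Corollary 2] is the implication
$$T_{vi}\text{-well-posedness}\ \Longrightarrow\ T_{opt}\text{-well-posedness}.\tag{1.1}$$
It is proved there for complete $D$ under the triangle inequality
$$f(a,c)\le f(a,b)+f(b,c),\qquad a,b,c\in D.\tag{TI}$$
It is also assumed that each $f(a,\cdot)$ is lower semicontinuous and bounded below, each $f(\cdot,b)$ is upper semicontinuous, and some $f(\cdot,\hat b)$ is bounded above. Condition (TI) is restrictive: for a variational inequality on a whole Banach space it forces $A$ to be constant.

Later work on Ekeland's principle for EP replaced (TI) by cyclic antimonotonicity [4,5], but this condition does not yield (1.1) (Example 2 below). The closest positive results known to us concern monotone operators. In reflexive spaces, maximal monotone operators have the Brøndsted–Rockafellar property, which converts one kind of tolerance into the other [6,7]; see [8] for a related theorem on bifunctions. In Hilbert spaces, Fang, Huang and Yao [9] passed from well-posedness of an inclusion to that of a mixed variational inequality when the operator is monotone and uniformly continuous.

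Two questions arise. How much of (TI) is needed for (1.1)? And if (TI) is dropped, how far from monotone may the problem be?

In Section 2 we prove (1.1) in complete metric spaces, assuming only an approximate triangle inequality and lower semicontinuity in the second variable (Theorem 1). This contains the result of [3], and covers uniformly continuous operators without any monotonicity.

The remaining sections deal with bifunctions on closed convex sets that are convex and lower semicontinuous in the second variable and upper semicontinuous in the first. In Section 3 we prove (1.1) on boundedly weakly compact sets when the defect of monotonicity has a modulus $\omega$ with $\int_0^1\omega(t)\,dt/t<\infty$ (Theorem 2). In Section 4 we show that every concave modulus violating this condition admits a counterexample in a reflexive space (Theorem 3). To our knowledge this threshold, which is our main result, is new. The counterexample can be placed in a Hilbert space if $\int_0^1\omega(t)^2dt/t=\infty$; we do not determine the exact threshold for Hilbert spaces. Finally, in Section 5 we show that bounded weak compactness is necessary on each closed convex set, already for monotone Lipschitz bifunctions (Theorem 4).

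## 2. Well-posedness under an approximate triangle inequality

It is convenient to allow both tolerances at once. For $\epsilon,\eta\ge0$ let
$$S(\epsilon,\eta)=\{a\in D:\ f(a,b)\ge-\epsilon-\eta\,d(a,b)\ \ \forall b\in D\}.$$
Thus $S(0,\eta)=E(\eta)$, while $S(\epsilon,0)$ is the set $\epsilon$-argmin(EP) of [3]. For $M\subseteq D$ we write ${}^\lambda M=\{a\in D:d(a,M)\le\lambda\}$.

**Definition 3.** EP is *jointly well-posed* if it has a solution, and $\operatorname{diam}S(\epsilon,\epsilon)\to0$ as $\epsilon\downarrow0$.

This is Hadamard well-posedness, in the sense of [3, Definition 7], of the family $f+\epsilon+\eta d$ at $(0,0)$.

**Lemma 1.** (i) *A jointly well-posed problem is both $T_{opt}$- and $T_{vi}$-well-posed.*

(ii) *If $D$ is bounded, a $T_{opt}$-well-posed problem is jointly well-posed.*

(iii) *A $T_{vi}$-well-posed problem is jointly well-posed provided that*
$$\forall\lambda,\kappa>0\ \ \exists\epsilon>0:\qquad S(\epsilon,\epsilon)\subseteq{}^\lambda E(\kappa).\tag{2.1}$$

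**Proof.** The set $S(\epsilon,\epsilon)$ contains $S(\epsilon,0)$, $E(\epsilon)$ and every solution, which gives (i).

$T_{opt}$-well-posedness implies $\operatorname{diam}S(\epsilon,0)\to0$, since otherwise some sequence with $g(a_n)\to0$ would stay away from the solution. Now (ii) follows from $S(\epsilon,\epsilon)\subseteq S(\epsilon(1+\operatorname{diam}D),0)$.

The inclusion in (2.1) gives $\operatorname{diam}S(\epsilon,\epsilon)\le\operatorname{diam}E(\kappa)+2\lambda$, which proves (iii). □

A *modulus* is a nondecreasing function $\nu:[0,\infty)\to[0,\infty]$ with $\nu(t)\to0$ as $t\downarrow0$. An inequality involving an infinite value of a modulus imposes no condition.

**Definition 4.** The bifunction $f$ satisfies the *approximate triangle inequality* with modulus $\nu$ if
$$f(a,c)\le f(a,b)+f(b,c)+\nu(d(a,b))\,d(b,c),\qquad a,b,c\in D.\tag{ATI}$$

We use Ekeland's principle [10] in the following form. If $h$ is lower semicontinuous on a complete metric space, $\epsilon,\lambda>0$ and $h(a)\le\inf h+\epsilon$, then there is $x$ with $d(x,a)\le\lambda$ and $h(x)\le h(c)+(\epsilon/\lambda)d(x,c)$ for all $c$.

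**Theorem 1.** *Let $D$ be complete, and let $f$ satisfy (ATI) and be lower semicontinuous in its second variable. For $\epsilon,\lambda>0$ and $\eta\ge0$ with $\nu(\lambda)<\infty$,*
$$S(\epsilon,\eta)\subseteq{}^\lambda E\big(\eta+\epsilon/\lambda+\nu(\lambda)\big).$$
*Hence $T_{vi}$-well-posedness is equivalent to joint well-posedness, and (1.1) holds. If $D$ is bounded, all three notions coincide.*

**Proof.** Let $a\in S(\epsilon,\eta)$. The function $h=f(a,\cdot)+\eta\,d(a,\cdot)$ is lower semicontinuous, $h(a)=0$ and $h\ge-\epsilon$. Ekeland's principle gives $x$ with $d(x,a)\le\lambda$ and
$$f(a,c)-f(a,x)\ge-(\eta+\epsilon/\lambda)\,d(x,c),\qquad c\in D.$$
By (ATI), $f(x,c)\ge f(a,c)-f(a,x)-\nu(\lambda)d(x,c)$, and the inclusion follows. Choosing first $\lambda$ and then $\epsilon=\eta$ small, we obtain (2.1), so Lemma 1 applies. □

For $\nu=0$ this gives Theorem 4 and Corollary 2 of [3], without their boundedness and upper semicontinuity assumptions. The next example shows what is gained by allowing $\nu\ne0$.

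**Example 1.** Let $D$ be a closed subset of a Banach space $X$, let $A:D\to X^*$ be uniformly continuous, and let $h:D\to\mathbb R$ be lower semicontinuous. For $f(a,b)=\langle A(a),b-a\rangle+h(b)-h(a)$ we have
$$f(a,c)-f(a,b)-f(b,c)=\langle A(a)-A(b),c-b\rangle.$$
So (ATI) holds with the modulus of continuity of $A$, and Theorem 1 applies.

Boundedness cannot be omitted from the last assertion of the theorem. For $D=\ell_2$, $h=0$ and $A(a)=(a_n/n)_n$, we have $g(a)=-\infty$ for $a\neq0$, while $E(\eta)$ is unbounded for every $\eta>0$.

Some other natural relaxations of (TI) are too weak.

**Example 2.** On $D=\mathbb R$ let
$$f(a,b)=\max\{|b|-|a|,\,-e^{-|a|}\}.$$
This bifunction is Lipschitz and convex in $b$. It is cyclically antimonotone, that is, its sum along every finite cycle is nonnegative, because $f(a,b)\ge|b|-|a|$. It is also pseudomonotone: $f(a,b)\ge0$ implies $f(b,a)\le0$.

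The point $0$ is a solution. If $a\ne0$, a small step from $a$ towards $0$ gives $f(a,b)=-|a-b|$, so $E(\eta)=\{0\}$ for $\eta<1$. However, $g(n)\ge-e^{-n}$, and (1.1) fails. For $\gamma>0$ the bifunction $\gamma f$ satisfies the inequality in (ATI) with $\nu\equiv2\gamma$. Thus the requirement $\nu(0+)=0$ cannot be replaced by smallness of $\nu$.

## 3. Well-posedness under approximate monotonicity

From now on $D$ is a nonempty closed convex subset of a real Banach space $X$. It is *boundedly weakly compact* if its intersection with every closed ball is weakly compact. This is automatic when $X$ is reflexive. We call a bifunction *regular* if it vanishes on the diagonal, is convex and lower semicontinuous in its second variable, and is upper semicontinuous in its first. Semicontinuity always refers to the norm topology.

**Definition 5.** Given a modulus $\omega$, a bifunction $m$ is *$\omega$-monotone* if
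$$m(a,b)+m(b,a)\le\omega(\|a-b\|)\,\|a-b\|,\qquad a,b\in D.$$
We put $\Omega(r)=\int_0^r\omega(t)\,dt/t$, and call $\omega$ a *Dini modulus* if $\Omega(r)<\infty$ for some $r>0$.

For operators, conditions of this type go back to Spingarn [11] and Rolewicz [12]. The case $\omega=0$ is monotonicity, and a linear $\omega$ gives hypomonotonicity. The Dini class also contains $t^\alpha$ for $\alpha>0$, and moduli equal to $(\log(1/t))^{-\alpha}$ near $0$ for $\alpha>1$.

We need an approximate version of a standard existence argument (cf. [1]).

**Lemma 2.** *Let $B\subseteq D$ be nonempty, convex and weakly compact, and let $h:D\to\mathbb R$ be convex and continuous. Suppose that $m$ is convex and lower semicontinuous in its second variable, and that $m(b,b')+m(b',b)\le2\sigma$ on $B\times B$. Then some $x\in B$ satisfies*
$$m(b,x)+h(x)-h(b)\le\sigma,\qquad b\in B.$$

**Proof.** For $b\in B$, the set $M(b)$ of points $x\in B$ satisfying the inequality is closed and convex, hence weakly compact. If $x=\sum t_ib_i$ is a convex combination of points of $B$, then
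$$\sum_it_i\big[m(b_i,x)+h(x)-h(b_i)\big]\le\sum_{i,j}t_it_j\,m(b_i,b_j)\le\sigma,$$
so $x\in\bigcup_iM(b_i)$. By Fan's lemma [13], compact sets $M(b)$ with this covering property have a common point. □

In the next proof we apply Lemma 2 on shrinking balls, adding one penalty at each scale. The idea of accumulating penalties is borrowed from Borwein and Preiss [14]. For $\omega=0$, $s=0$ and reflexive $X$, the inclusion below is essentially the known Brøndsted–Rockafellar property [6,7], with a worse constant.

**Theorem 2.** *Let $D$ be boundedly weakly compact and let $f=m+s$, where*

(i) *$m$ is regular and $\omega$-monotone for a Dini modulus $\omega$;*

(ii) *$s$ vanishes on the diagonal, is convex and lower semicontinuous in its second variable, and satisfies (ATI) with modulus $\nu$ (for instance, $s=0$).*

*For $\epsilon,\lambda>0$ and $\eta\ge0$ with $\Omega(8\lambda)+\nu(\lambda)<\infty$,*
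$$S(\epsilon,\eta)\subseteq{}^\lambda E\big(\eta+12\epsilon/\lambda+18\,\Omega(8\lambda)+\nu(\lambda)\big).\tag{3.1}$$
*Hence $T_{vi}$-well-posedness is equivalent to joint well-posedness, and (1.1) holds. If $D$ is bounded, all three notions coincide.*

**Proof.** Put $\kappa=12\epsilon/\lambda+18\,\Omega(8\lambda)$. We first treat the case $s=0$, $\eta=0$. So let $m(a,b)\ge-\epsilon$ for all $b\in D$. We look for $x\in D$ with
$$\|x-a\|\le\lambda,\qquad m(x,b)\ge-\kappa\|b-x\|\quad\forall b\in D.\tag{3.2}$$

For $k\ge0$ set
$$r_k=2^{-k}\lambda,\qquad\sigma_k=2r_k\,\omega(4r_k)+4^{-k}\epsilon,\qquad\kappa_k=6\sigma_k/r_k.$$
Then $0<\sigma_{k+1}\le\sigma_k/2$. Since $\omega(r)\ln2\le\int_r^{2r}\omega(t)\,dt/t$, we have
$$\sum_{k\ge0}\kappa_k=12\epsilon/\lambda+12\sum_{k\ge0}\omega(4r_k)\le\kappa.$$

We construct points $x_k\in D$, starting from $x_0=a$. With
$$B_k=\{b\in D:\|b-x_k\|\le r_k\},\qquad h_k=\sum_{j<k}\kappa_j\|\cdot-x_j\|,$$
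they will satisfy
$$m(b,x_k)+h_k(x_k)-h_k(b)\le\sigma_k,\qquad b\in B_k.\tag{3.3}$$
For $k=0$ this follows from $m(b,a)\le-m(a,b)+\lambda\omega(\lambda)\le\sigma_0$.

Suppose that $x_0,\dots,x_k$ have been chosen. On $B_k\times B_k$ we have $m(b,b')+m(b',b)\le2r_k\omega(2r_k)\le2\sigma_{k+1}$. Lemma 2 therefore gives $x_{k+1}\in B_k$ with
$$m(b,x_{k+1})+h_{k+1}(x_{k+1})-h_{k+1}(b)\le\sigma_{k+1},\qquad b\in B_k.\tag{3.4}$$
Let $z=(x_k+x_{k+1})/2$. By convexity,
$$m(z,x_k)+m(z,x_{k+1})\ge2m(z,z)=0,\qquad h_k(x_k)+h_k(x_{k+1})\ge2h_k(z).$$
Adding (3.3) and (3.4) at $b=z$, we get
$$\tfrac12\kappa_k\|x_{k+1}-x_k\|\le\sigma_k+\sigma_{k+1}\le\tfrac32\sigma_k.$$
Hence $\|x_{k+1}-x_k\|\le r_k/2$. Consequently $B_{k+1}\subseteq B_k$, and (3.4) gives (3.3) for $k+1$.

The points $x_k$ converge to some $x\in D$ with $\|x-a\|\le\lambda$. Fix $b\in D\setminus\{x\}$. For large $k$ we have $t_k=r_k/\|b-x_k\|\in(0,1)$. The points $z_k=x_k+t_k(b-x_k)$ belong to $B_k$ and tend to $x$. Since $h_k$ is $\kappa$-Lipschitz, (3.3) gives $m(z_k,x_k)\le\sigma_k+\kappa r_k$. Therefore
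$$0=m(z_k,z_k)\le t_k\,m(z_k,b)+(1-t_k)\,m(z_k,x_k)\le t_k\,m(z_k,b)+\sigma_k+\kappa r_k.$$
Thus $m(z_k,b)\ge-(\kappa+\sigma_k/r_k)\|b-x_k\|$. As $\sigma_k/r_k\to0$, upper semicontinuity of $m(\cdot,b)$ yields (3.2).

In the general case, take $a\in S(\epsilon,\eta)$ and put
$$h=s(a,\cdot)+\eta\|\cdot-a\|,\qquad m'(y,b)=m(y,b)+h(b)-h(y).$$
The bifunction $m'$ is regular and $\omega$-monotone, and $m'(a,\cdot)\ge-\epsilon$. Applying (3.2) to $m'$, we find $x$ with $\|x-a\|\le\lambda$ and
$$m(x,b)+s(a,b)-s(a,x)\ge-(\eta+\kappa)\|b-x\|,\qquad b\in D.$$
Since $s(x,b)\ge s(a,b)-s(a,x)-\nu(\lambda)\|b-x\|$, this proves (3.1). Finally, $\Omega(8\lambda)+\nu(\lambda)\to0$ as $\lambda\downarrow0$, so (2.1) holds and Lemma 1 applies. □

## 4. Necessity of the Dini condition

By Example 1, a modulus of continuity of the operator may tend to zero arbitrarily slowly. We now show that a modulus of monotonicity may not. Concave moduli are understood to be finite-valued.

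Let $H=\ell_2$, with closed unit ball $B_H$ and orthonormal basis $(e_n)$. Benyamini and Sternfeld [15] proved that the unit sphere of every infinite-dimensional normed space is a Lipschitz retract of the unit ball. Let $R$ be such a retraction in $H$. Put $K(u)=R(2u)$ for $\|u\|\le1/2$, and $K(u)=u/\|u\|$ for $1/2\le\|u\|\le1$. Then $K$ is Lipschitz on $B_H$, with constant $L$ say, and
$$\|K(u)\|=1,\qquad\langle K(u),u\rangle\ge-\tfrac12,\qquad u\in B_H.\tag{4.1}$$
We place one copy of $K$ at each dyadic scale. The resulting errors in $E(\eta)$ will add up, whereas the total defect of monotonicity stays within a constant multiple of $\omega$.

**Theorem 3.** *Let $\omega$ be a concave modulus and let $\theta\in\{1,2\}$. Assume that*
$$\int_0^1\omega(t)^\theta\,\frac{dt}{t}=\infty.$$
*Then there are a reflexive space $X$, a bounded closed convex set $D\subset X$ and a bounded continuous map $A:D\to X^*$ such that $f(a,b)=\langle A(a),b-a\rangle$ is $\omega$-monotone, and EP is $T_{vi}$-well-posed but not $T_{opt}$-well-posed. If $\theta=2$, then $X$ is a Hilbert space.*

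**Proof.** By concavity, $\omega(t)/t$ is nonincreasing. Write $\omega_k=\omega(2^{-k})$ and
$$c_k=\omega_k-\tfrac12\omega_{k-1}\in[0,\omega_k],\qquad k\ge1.$$
The hypothesis says that $(\omega_k)\notin\ell_\theta$. For each $N$,
$$\|(\omega_k)_{k=1}^N\|_\theta\le\|(c_k)_{k=1}^N\|_\theta+\tfrac12\omega_0+\tfrac12\|(\omega_k)_{k=1}^N\|_\theta,$$
so $(c_k)\notin\ell_\theta$ either. Split the positive integers into consecutive finite blocks $I_1,I_2,\dots$ with $\|(c_k)_{k\in I_n}\|_\theta\ge1$. Normalizing on each block, we obtain weights with
$$0\le w_k\le c_k,\qquad\|(w_k)_{k\in I_n}\|_\theta=1.$$

Let $\theta'\in\{\infty,2\}$ be the conjugate exponent. Let $X$ be the space of sequences $a=(a_k)_{k\ge0}$ in $H$ for which
$$\|a\|^2=\|a_0\|^2+\sum_{n\ge1}\big\|(\|a_k\|)_{k\in I_n}\big\|_{\theta'}^2$$
is finite. It is an $\ell_2$-sum of reflexive spaces, hence reflexive, and it is a Hilbert space if $\theta=2$. Note that $\sup_k\|a_k\|^2\le\|a\|^2\le\sum_k\|a_k\|^2$. The set
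$$D=\{a:\ \|a_k\|\le2^{-k}\ \ \forall k\ge0\}$$
is closed and convex in $X$, and has diameter less than $3$.

For $u\in H$ put $\varphi_n(u)=(1-2\|u-e_n\|)^+$ and $\psi=1-\sum_n\varphi_n$. The supports of the $\varphi_n$ are uniformly separated. These functions and $\psi$ are $2$-Lipschitz, with values in $[0,1]$. For $a\in D$ and $v\in X$ define
$$\langle A(a),v\rangle=\psi(a_0)\sum_{k\ge0}\langle a_k,v_k\rangle+\sum_{n\ge1}\varphi_n(a_0)\sum_{k\in I_n}w_k\langle K(2^ka_k),v_k\rangle.$$
Then $\|A(a)\|\le3$. The map $A$ is continuous, because the sum over $n$ is locally finite and, on $D$,
$$\sum_k\|a_k-b_k\|\le\sum_k\min\{\|a-b\|,2^{1-k}\}\to0\qquad\text{as }\|a-b\|\to0.$$

*The defect of monotonicity.* Let $a,b\in D$ and $t=\|a-b\|>0$. In $f(a,b)+f(b,a)=-\langle A(a)-A(b),a-b\rangle$, the term $-\psi(a_0)\sum_k\|a_k-b_k\|^2$ is nonpositive. The variation of $\psi$ contributes at most $2t\cdot2t$. The variation of the $\varphi_n$ involves at most two indices $n$ and, by Hölder's inequality, contributes at most $4t\cdot t$. The remaining term comes from the variation of $K$. Altogether,
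$$f(a,b)+f(b,a)\le8t^2+L\sum_{k\ge1}2^kc_k\min\{t,2^{1-k}\}^2.$$
Since $2^kc_k=2^k\omega_k-2^{k-1}\omega_{k-1}$, telescoping gives
$$\sum_{k\ge1,\ 2^{-k}\ge t}2^kc_k\le\frac{\omega(t)}t.$$
For $2^{-k}<t$ we have $c_k\le\omega(t)$, so these indices contribute at most $4L\omega(t)\sum_{2^{-k}<t}2^{-k}\le8Lt\,\omega(t)$. Finally, $t\le3\omega(t)/\omega(3)$. Hence
$$f(a,b)+f(b,a)\le\big(9L+24/\omega(3)\big)\,\omega(t)\,t.$$
Dividing $A$ by this constant makes $f$ $\omega$-monotone and affects neither kind of well-posedness. We may therefore check the remaining claims for $A$ as defined.

*EP is $T_{vi}$-well-posed.* Since $A(0)=0$, the origin is a solution. Let $a\in E(\eta)$ with $\eta<1/14$.

Suppose that $\varphi_n(a_0)>0$ for some $n$, so that $\|a_0\|\ge1/2$. Testing with the point obtained from $a$ by replacing $a_0$ with $0$ gives $\psi(a_0)\|a_0\|^2\le\eta\|a_0\|$. Thus $\psi(a_0)\le2\eta$.

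Next choose numbers $\xi_k\ge0$, $k\in I_n$, with $\|\xi\|_{\theta'}=1$ and $\sum_{k\in I_n} w_k\xi_k=1$. Take $\tau>0$ with $\tau2^k\xi_k\le1$ on $I_n$, and define
$$b_k=a_k-\tau\xi_k\big(K(2^ka_k)+2^ka_k\big)\quad(k\in I_n),\qquad b_k=a_k\quad(k\notin I_n).$$
For $k\in I_n$, the vector $b_k$ is a convex combination of $a_k$ and $-2^{-k}K(2^ka_k)$, so $b\in D$. Moreover $\|b-a\|\le2\tau$. By (4.1) and $\sum_{k\ge1}\|a_k\|\le1$,
$$-2\tau\eta\le f(a,b)\le2\tau\psi(a_0)-\tfrac12\tau\varphi_n(a_0).$$
This gives $\varphi_n(a_0)\le12\eta$, and then $1=\varphi_n(a_0)+\psi(a_0)\le14\eta$, a contradiction.

Hence all $\varphi_n(a_0)$ vanish, and $-\eta\|a\|\le f(a,0)=-\sum_k\|a_k\|^2\le-\|a\|^2$. So $E(\eta)$ lies in the ball of radius $\eta$ about $0$.

*EP is not $T_{opt}$-well-posed.* The points $a^n=(e_n,0,0,\dots)\in D$ have norm $1$. Since $\psi(e_n)=0$, $\varphi_n(e_n)=1$ and $w_k\le1$,
$$0\ge g(a^n)\ge-\sum_{k\in I_n}2^{-k}\longrightarrow0.\qquad\square$$

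The bifunction just constructed is regular. Theorems 2 and 3 therefore give the threshold announced in the introduction.

**Corollary 1.** *For a concave modulus $\omega$ the following are equivalent:*

(i) *implication (1.1) holds for every regular $\omega$-monotone bifunction on every closed convex subset of every reflexive Banach space;*

(ii) $\int_0^1\omega(t)\,dt/t<\infty$.

For example, let $\omega$ be concave and equal to $(\log(1/t))^{-\alpha}$ near $0$, with $\alpha>0$. Then (i) holds exactly when $\alpha>1$, and for $\alpha\le1/2$ it fails in a Hilbert space. The range $1/2<\alpha\le1$ in Hilbert spaces is left open.

## 5. Necessity of weak compactness

We turn to the assumption on $D$ in Theorem 2. For $p\in\ell_1$ denote the tails of $p$ by $P_i=\sum_{n\ge i}p_n$, and similarly by $Q_i$ those of $q$. Put $\|p\|_s=\sup_i|P_i|$ and
$$\Delta=\{p\in\ell_1:\ p_n\ge0\ \ \forall n,\ \ \|p\|_1\le1\}.$$
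The unit vectors of $\ell_1$ are again denoted by $e_n$. The first lemma is a variant of a construction of James [16].

**Lemma 3.** *Suppose that $0\in D$ and that $D$ is not boundedly weakly compact. Then there are $\alpha,\beta>0$ and a linear map $T:\ell_1\to X$ such that*
$$\alpha\|p\|_s\le\|Tp\|\le\beta\|p\|_1,\qquad p\in\ell_1,$$
*and $T(\Delta)$ is a closed convex subset of $D$.*

**Proof.** Choose $\beta$ such that $B=\{a\in D:\|a\|\le\beta\}$ is not weakly compact. The weak\* closure of $B$ in $X^{**}$ contains a point $z$ with $\rho=\operatorname{dist}(z,X)>0$.

We choose $x_n^*\in X^*$ and $x_n\in B$ inductively. The norm of $z$ on the annihilator of $\{x_j:j<n\}$ is at least $\rho$. So there is $x_n^*$ in this annihilator with $z(x_n^*)=1$ and $\|x_n^*\|\le2/\rho$. Then pick $x_n\in B$ with $|x_i^*(x_n)-1|\le2^{-n-2}$ for all $i\le n$.

Put $Tp=\sum_np_nx_n$. Since $|p_n|\le2\|p\|_s$, we have $|x_i^*(Tp)-P_i|\le\|p\|_s/2$ for every $i$. The norm estimates follow, with $\alpha=\rho/4$. Clearly $T(\Delta)$ is a convex subset of $D$.

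Suppose that $Tp^j\to x$ with $p^j\in\Delta$. The tails of $p^j$ converge uniformly to a nonincreasing null sequence, which is the sequence of tails of some $p\in\Delta$. Thus $p^j\to p$ coordinatewise and $\|p^j\|_1\to\|p\|_1$. This implies convergence in $\ell_1$, so $x=Tp$. □

The next lemma uses the payoff $\operatorname{sgn}(i-j)$ of the game in which the larger integer wins. This is also the matrix behind Gossez's example [17]. We superpose copies of this game at scales tending to zero.

**Lemma 4.** *There is $\phi:\Delta\times\Delta\to\mathbb R$ such that*

(i) *$\phi(p,q)=-\phi(q,p)$, and $\phi(p,\cdot)$ is convex and $3$-Lipschitz for $\|\cdot\|_s$;*

(ii) *$|\phi(p,q)|\le\sum_np_nq_n/(4n)$;*

(iii) *for each $p\ne0$ there is $q\neq p$ with $\phi(p,q)\le-\frac14\|p\|_1\|q-p\|_1$.*

**Proof.** Let $\delta_n=1/(4n)$. For $p\in\Delta$, let $p^{(n)}$ be the nonnegative sequence with tails
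$$P^{(n)}_i=\min\{P_i/\delta_n,\ p_n\}.$$
Its sum is $P_1^{(n)}=p_n$. Define
$$\phi(p,q)=\sum_n\delta_n\sum_{i,j}\operatorname{sgn}(i-j)\,p^{(n)}_iq^{(n)}_j.$$
Skew-symmetry and (ii) are immediate. Summing over $j$, we obtain
$$\phi(p,q)=\sum_n\delta_n\Big[p_nq_n-\sum_ip_i^{(n)}\big(Q^{(n)}_i+Q^{(n)}_{i+1}\big)\Big].\tag{5.1}$$
The function $q\mapsto\delta_nQ_i^{(n)}=\min\{Q_i,\delta_nq_n\}$ is concave and $1$-Lipschitz for $\|\cdot\|_s$, and the linear function $q\mapsto\delta_nq_n$ is $1$-Lipschitz as well. This proves (i).

Let $p\ne0$, and let $k$ be the first index with $p_k>0$. Since $\sum_{n,i}p_i^{(n)}=\|p\|_1$, there is a finite set $F$ of pairs $(n,i)$ with $p_i^{(n)}>0$ and $\sum_Fp_i^{(n)}\ge\frac34\|p\|_1$. Each such pair satisfies $P_{i+1}<\delta_np_n\le P_1$, whence $i+1>k$. Choose $t\in(0,p_k]$ and $J>k$ such that
$$P_{i+1}+t\le\delta_n(p_n-t),\qquad i+1\le J,\qquad\text{for all }(n,i)\in F.$$
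Set $q=p+t(e_J-e_k)\in\Delta$. Then $Q_i=P_i+t$ for $k<i\le J$, and $Q_i=P_i$ otherwise. It follows that

- $Q_i^{(n)}\ge P_i^{(n)}$ for all $i$ and all $n\ne k$;
- $Q_i^{(k)}\ge P_i^{(k)}-t$ for all $i$;
- $\delta_n\big(Q_{i+1}^{(n)}-P_{i+1}^{(n)}\big)=t$ for $(n,i)\in F$.

Subtracting $\phi(p,p)=0$ from (5.1), we get
$$\phi(p,q)\le t(\delta_Jp_J-\delta_kp_k)+2t\delta_kp_k-\tfrac34t\|p\|_1\le-\tfrac12t\|p\|_1.$$
As $\|q-p\|_1=2t$, this proves (iii). □

**Theorem 4.** *If $D$ is not boundedly weakly compact, there is a Lipschitz bifunction $f:D\times D\to\mathbb R$, concave in its first variable and convex in its second, such that $f(a,b)+f(b,a)=0$ and EP is $T_{vi}$-well-posed but not $T_{opt}$-well-posed.*

**Proof.** After a translation we may assume that $0\in D$. With $T$ and $\phi$ as above, put $C=T(\Delta)$ and $f_0(Tp,Tq)=\phi(p,q)$. Then $f_0$ is bounded, skew-symmetric and concave–convex on $C\times C$. It is $\Lambda$-Lipschitz in each variable, where $\Lambda=3/\alpha$.

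For $a,b\in X$ define
$$G(a,b)=\inf_{v\in C}\Big[\sup_{u\in C}\big(f_0(u,v)-\Lambda\|a-u\|\big)+\Lambda\|b-v\|\Big].$$
The inner supremum is concave in $a$, convex in $v$, and $\Lambda$-Lipschitz in each of them. It equals $f_0(a,v)$ when $a\in C$. Consequently $G$ is a concave–convex extension of $f_0$, and is $\Lambda$-Lipschitz in each variable. The same is true of the skew-symmetric function $f_1(a,b)=\frac12\big(G(a,b)-G(b,a)\big)$. Let
$$f(a,b)=f_1(a,b)+(\Lambda+1)\big(d(b,C)-d(a,C)\big),\qquad a,b\in D.$$
This bifunction is Lipschitz, concave–convex and skew-symmetric.

For $a\in C$ and $b\in D$, the Lipschitz bound gives $f(a,b)\ge\inf_{v\in C}f_0(a,v)$. By Lemma 4(ii), $0$ is a solution and $g(Te_n)\ge-1/(4n)$. Since $\|Te_n\|\ge\alpha$, the problem is not $T_{opt}$-well-posed.

Now let $a\in E(\eta)$ with $\eta<1$. For $b\in C$ we have
$$-\eta\|a-b\|\le f(a,b)\le\Lambda\|a-b\|-(\Lambda+1)\,d(a,C).$$
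Taking the infimum over $b\in C$ shows that $(\Lambda+1)d(a,C)\le(\Lambda+\eta)d(a,C)$. Hence $a=Tp$ for some $p\in\Delta$. If $p\ne0$, Lemma 4(iii) provides $q\ne p$ with
$$\tfrac14\|p\|_1\|q-p\|_1\le\eta\|Tq-Tp\|\le\eta\beta\|q-p\|_1.$$
Therefore $\|a\|\le\beta\|p\|_1\le4\beta^2\eta$, and the problem is $T_{vi}$-well-posed. □

The bifunction of Theorem 4 is regular and $\omega$-monotone for every $\omega$. Together with Theorem 2, this identifies the admissible feasible sets.

**Corollary 2.** *Let $\omega$ be a Dini modulus, and let $D$ be a nonempty closed convex subset of a Banach space $X$. Implication (1.1) holds for every regular $\omega$-monotone bifunction on $D$ if and only if $D$ is boundedly weakly compact. In particular, it holds for all such bifunctions on $D=X$ if and only if $X$ is reflexive.*
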